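# An exact SOCP relaxation for the generalized trust-region subproblem with a generic Hessian and no triple intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized trust-region subproblem minimizes a nonconvex quadratic $x^TQx+q^Tx$ over balls, complements of balls and half-spaces. Zhou, Lu, Tian and Tang gave a second-order cone programming (SOCP) relaxation that attains the standard semidefinite programming (SDP) bound. That bound can be inexact with only two constraints. We show that a SOCP can attain the true optimal value. Suppose that the dimension is at least three, the feasible region is bounded, at most two constraints are active at any feasible point of a constraint sphere, and $Q$ satisfies an explicit eigenvector condition that holds for almost every $Q$. Then the convex hull of the epigraph is second-order cone representable, so one SOCP is exact for every $q$. This covers two balls, and a ball with disjoint cuts, for which the known exact relaxations are semidefinite programs. The proof uses compactness and gives no bound on the number of cones.

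## 1. Introduction

We study the problem

$$
\begin{aligned}
\min\quad & x^TQx+q^Tx\\
\text{s.t.}\quad & \|x-w_i\|\le\rho_i,\quad i=1,\dots,m,\\
& \|x-w_i\|\ge\rho_i,\quad i=m+1,\dots,m+p,\\
& Ax\le b,
\end{aligned}\tag{GTRS}
$$

where $x\in\mathbb R^n$, $Q$ is symmetric, $\rho_i>0$ and $A$ has $s$ rows. Throughout, $n\ge3$. As in [17], $Q$ has a negative eigenvalue and the feasible region $F$ is nonempty and bounded.

When the only constraint is a ball, the problem has an exact SOCP relaxation [1, 7]. For general $m,p,s$, Zhou et al. [17, Theorem 2.1] obtained a SOCP with the same value as the standard SDP relaxation. They proved it exact when $s=0$ and certain inequalities relating $q$ to the centers hold [17, Theorem 2.4]. Other sufficient conditions for exactness of this bound appear in [7, 15].

When $m=1$ and $p=0$, a single linear constraint can already create a gap. Sturm and Zhang [13] closed it with a strengthened SDP. Burer and Anstreicher [3] treated two parallel cuts, and Burer and Yang [4] treated cuts that do not intersect inside the ball. Yang et al. [16] allowed non-intersecting hollows. When the constraints are two balls, exact SDP relaxations are due to Kelly et al. [8] and Burer [2]. The strength of Burer's relaxation for more balls is analyzed in [9].

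These stronger relaxations all use semidefinite matrices of order at least $n+1$. They cannot be rewritten as SOCPs constraint by constraint, because even the $3\times3$ semidefinite cone has no second-order cone representation [5]. To our knowledge, it was not known in these cases whether a SOCP can be exact for all $q$ once the standard SDP is not.

### 1.1. Convexifying (GTRS) by second-order cones

**Definition 1.1.** A set is *SOC representable* if it is a projection of a set defined by finitely many linear and second-order cone constraints.

Like the relaxation of [17], ours depends on $Q$ and on the constraints, while $q$ enters only the objective. We seek a representation of

$$
\mathcal H=\operatorname{conv}\{(x,t):x\in F,\ t\ge x^TQx\}.
$$

Santana and Dey [10] proved SOC representability for the convex hull of one quadratic equation over a polytope. Here the spheres supply further quadratics. Scheiderer proved it for closed convex semialgebraic sets in the plane [11], and for compact ones with Nash-smooth boundary of strictly positive curvature [12]. The boundary of $\mathcal H$ contains families of segments, so these results do not apply.

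We use the factorization method of Gouveia, Parrilo and Thomas [6], in the form of sums of squares of rank-two tensors introduced by Scheiderer [11]. The main new step treats the points at which the boundary segments shrink to length zero.

### 1.2. Contributions and the outline of the paper

First, we prove that $\mathcal H$ is SOC representable if no three constraints are active at a feasible point of a sphere and $Q$ satisfies a generic eigenvector condition. Under these assumptions, the SDP bound in [17, Theorem 2.1] is replaced by the optimal value of (GTRS), with no condition on $q$. Second, for arbitrary constraints we obtain a SOCP that is at least as tight as both the standard SDP and every bounded subproblem satisfying the assumptions.

The results concern existence. The SDP relaxations cited above have polynomial size and need no eigenvector condition, and we claim no computational advantage over them.

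Section 2 states the results, Section 3 gives the construction, and Section 4 concludes. The proofs are in the Appendix.

**Notation.** The eigenvalues of $Q$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $\eta_1,\dots,\eta_n$. We write $Q_\sigma=Q+\sigma I$, $P=\{x:Ax\le b\}$ and $S_i=\{x:\|x-w_i\|=\rho_i\}$. The mirror image of $x$ in $\eta_1^\perp$ is $\bar x=x-2(\eta_1^Tx)\eta_1$.

## 2. An exact SOCP relaxation

The relaxation of [17] can be written as

$$
\begin{aligned}
\min\quad & \textstyle\sum_j\lambda_jt_j+q^Tx\\
\text{s.t.}\quad & \textstyle\sum_jt_j-2w_i^Tx+\|w_i\|^2\le\rho_i^2,\quad i\le m,\\
& \textstyle\sum_jt_j-2w_i^Tx+\|w_i\|^2\ge\rho_i^2,\quad i>m,\\
& Ax\le b,\qquad (\eta_j^Tx)^2\le t_j,\quad j=1,\dots,n.
\end{aligned}\tag{NSOCP}
$$

Consider the intersection of some $S_i$ with the boundary of another constraint. We call it a *rim* if it is an $(n-2)$-dimensional sphere of positive radius and meets $F$. Its *axis* is a unit normal of the hyperplane containing it. The axis is parallel to a difference $w_j-w_i$ or to a row of $A$.

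**Assumption 1.** At every point of $F$ that lies on some $S_i$, at most two constraints are active.

**Assumption 2.** Either $\lambda_1=\lambda_2$, or no rim has its axis orthogonal to the whole eigenspace of $\lambda_2$.

**Theorem 2.1.** *Let $n\ge3$ and $\lambda_1<0$, and let $F$ be nonempty and bounded. Under Assumptions 1 and 2, $\mathcal H$ is SOC representable. Hence*

$$
\min\{t+q^Tx:(x,t)\in\mathcal H\}\tag{ESOCP}
$$

*is a SOCP whose constraints do not depend on $q$ and whose optimal value equals that of (GTRS) for every $q$. The $x$-parts of its optimal solutions form the convex hull of the optimal solutions of (GTRS).*

Assumption 1 is automatic when $m+p+s=2$. It also holds for a ball with any number of cuts whose hyperplanes do not meet each other in the closed ball, and for any arrangement of balls and holes in which no three spheres share a feasible point.

Assumption 2 holds for almost every $Q$. Indeed, if an eigenvector is orthogonal to an axis $e$, then $Q$ is a zero of the nonzero polynomial $\det[e,Qe,\dots,Q^{n-1}e]$.

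For general constraints, call a subset $I$ of them *admissible* if it defines a bounded region satisfying Assumptions 1 and 2. Let $\mathcal H_I$ be the corresponding hull. Theorem 2.1 and [17, Theorem 2.1] immediately give the following.

**Corollary 2.2.** *Let $n\ge3$ and $\lambda_1<0$. Add to (NSOCP) the constraints $(x,\sum_j\lambda_jt_j)\in\mathcal H_I$ for all admissible $I$. The result is a SOCP relaxation of (GTRS). Its value is at least the standard SDP bound, and at least the optimal value of the nonconvex problem defined by each admissible $I$.*

**Example 1.** Consider

$$
\min\{-2x_1^2+x_3^2+2x_1:\ \|x\|\le1,\ x_1+x_2\ge1\}.
$$

Feasibility implies $0\le x_1\le1$, so the optimal value is $0$, attained at $(1,0,0)$. The point $x=(\frac12,\frac12,0)$, $t=(\frac34,\frac14,0)$ is feasible for (NSOCP) and has value $-\frac12$. The only axis is parallel to $(1,1,0)$, which is not orthogonal to $\eta_2=(0,1,0)$. Thus (ESOCP) has value $0$, and it remains exact when the linear term is changed.

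## 3. A factorization based construction of the relaxation

Assumptions 1 and 2 are in force from now on. The *spherical pieces* of $F$ are the sets $F\cap S_i$. The *flat pieces* are the sets $F\cap\Gamma$, where $\Gamma$ is a face of $P$ on whose direction space $Q$ is positive definite. Vertices count as such faces. Let $F_0$ be the union of all pieces.

**Lemma 3.1.** *We have $\mathcal H=\operatorname{conv}\{(y,t):y\in F_0,\ t\ge y^TQy\}$. Moreover, every rim is contained in $F$.*

Let $\mathcal N$ be the closed cone of coefficient vectors of the functions

$$
f(y)=\alpha y^TQy+c^Ty+\gamma,\qquad\alpha\ge0,\tag{1}
$$

that are nonnegative on $F$. A *kernel* is a real function on a product of two sets. The *slack kernel* is $(f,y)\mapsto f(y)$.

**Definition 3.2.** A kernel is *factorable* if it equals a finite sum $\sum_{k=1}^L(u_k(f)^Tv_k(y))^2$, where $u_k$ and $v_k$ are arbitrary maps into $\mathbb R^2$.

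We use four elementary rules.

- **(R1)** Products $u(f)v(y)$ with $u,v\ge0$ are factorable. Sums, and multiplication by such products, preserve factorability.
- **(R2)** Substituting a function of $f$ for the first argument, or a function of $y$ for the second, preserves factorability.
- **(R3)** A kernel that is factorable on each of finitely many product sets covering its domain is factorable. To see this, refine the cover to a partition into product sets and multiply by indicator functions.
- **(R4)** Let $\alpha,\sigma,x$ depend on $f$. If $y-x$ lies in a fixed subspace on which $\alpha Q+\sigma I$ is positive semidefinite, then $(y-x)^T(\alpha Q+\sigma I)(y-x)$ is factorable. This follows by diagonalizing $Q$ and $I$ simultaneously on the subspace.

The next lemma is the relevant direction of the factorization theorem of [6].

**Lemma 3.3.** *Suppose that the slack kernel is factorable on $\mathcal N\times F_0$, with maps $u_k,v_k$. Let $\mathcal A$ be the affine hull of*

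$$
\{(y,\ y^TQy,\ v_1(y)v_1(y)^T,\dots,v_L(y)v_L(y)^T):y\in F_0\}.
$$

*Then $\mathcal H$ is the projection onto $(x,t)$ of the system*

$$
(x,t_0,Z_1,\dots,Z_L)\in\mathcal A,\qquad t\ge t_0,\qquad Z_1,\dots,Z_L\succeq0.\tag{2}
$$

Each $Z_k$ has order two, so (2) is a system of linear and second-order cone constraints.

We construct the factorization locally. Fix a base point in a product of two topological spaces. A kernel is *regular* if it is a finite sum of products $u(f)v(y)$ whose factors are continuous at the base point. Its value there is its *base value*. "Locally" means on a product neighborhood of the base point. The following lemma is an elementary version of the positivity arguments in [11, 12].

**Lemma 3.4.**

*(a) A regular kernel with positive base value is locally a finite sum of products $u(f)v(y)$ with $u,v\ge0$.*

*(b) Let $Z$ be a vector with entries of the form $v(y)-u(f)$. Let $U=U^T$ and $J$ be matrices of regular kernels with $JZ=0$. If the base value of $U$ is positive definite on the null space of the base value of $J$, then $Z^TUZ$ is locally factorable.*

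Some pieces need only simultaneous diagonalization.

**Lemma 3.5.** *The slack kernel is factorable on $\mathcal N\times M$ if $M$ is a flat piece, or if $M$ is a spherical piece and $\lambda_1=\lambda_2$.*

Now let $\lambda_1<\lambda_2$. Let $S$ be the unit sphere, and let $\ell(y)=e^Ty-h$ with $\|e\|=1$ and $|h|<1$. The difficult points are those $z\in S$ with $\ell(z)=0$ for which there are $\sigma_0$, $d_0$ and $\kappa_0\ge0$ satisfying

$$
\begin{gathered}
Q_{\sigma_0}\succeq0\ \text{ on }e^\perp,\qquad Q_{\sigma_0}\succ0\ \text{ on }e^\perp\cap z^\perp,\\
Q_{\sigma_0}d_0=-\kappa_0z,\qquad z^Td_0=0,\qquad e^Td_0=1.
\end{gathered}\tag{3}
$$

Near such a point, we join each $x\in S$ to the rim by a chord whose direction $d$ solves

$$
\big(Q_\mu+\kappa(xe^T+ex^T)\big)d=0,\qquad e^Td=1,\qquad 2x^Td=\ell(x)\|d\|^2.\tag{4}
$$

The endpoint of this chord on the rim supplies the coordinates in which the slack kernel factors.

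**Lemma 3.6.** *Assume $\lambda_1<\lambda_2$ and (3). There is a neighborhood $V$ of $z$ in $S$ with the following properties.*

*(a) System (4) has a smooth solution $(d,\mu,\kappa)(x)$ on $V$ with value $(d_0,\sigma_0,\kappa_0)$ at $z$.*

*(b) Put $\sigma(x)=\mu(x)+\kappa(x)\ell(x)$ and $V_+=\{y\in V:\ell(y)\ge0\}$. The kernel*

$$
\Phi(x,y)=(y-x)^TQ_{\sigma(x)}(y-x)
$$

*is factorable on $\{x\in V_+:\kappa(x)\ge0\}\times V_+$. Also, $\Phi(z,y)>0$ for $y\in V_+\setminus\{z\}$.*

*(c) If $x\in V$, $\ell(x)>0$ and $\kappa(x)<0$, then $\bar z=z$ and $\ell(\bar x)\ge0$.*

**Lemma 3.7.** *If $\lambda_1<\lambda_2$ and $M$ is a spherical piece, then the slack kernel is factorable on $\mathcal N\times M$.*

## 4. Conclusion

For bounded nonconvex problems in dimension at least three that satisfy Assumptions 1 and 2, a single SOCP solves (GTRS) for every linear term. Three questions remain open here: how many cones are needed, whether Assumption 2 can be removed, and whether the result survives when three constraints meet on a sphere.

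## Appendix

**Proof of Lemma 3.1.** We move to smaller faces, as in [10]. Let $y\in F\setminus F_0$, and let $\Gamma$ be the face of $P$ containing $y$ in its relative interior. Some nonzero direction $d$ of $\Gamma$ has $d^TQd\le0$. Move from $y$ along $d$ and along $-d$ until a sphere or the relative boundary of $\Gamma$ is first reached. This happens because $F$ is bounded.

Both endpoints are feasible, and each lies in a spherical piece or a smaller face. Since $x^TQx$ is concave on the segment, induction on $\dim\Gamma$ proves the first claim.

The feasible part of a rim is nonempty and closed. It is also open in the rim, because by Assumption 1 all other constraints are strict there. A rim is connected since $n\ge3$, so it lies in $F$. ∎

**Proof of Lemma 3.3.** The projection is convex, and it contains $\mathcal H$ by Lemma 3.1. For each $f\in\mathcal N$, the affine identity

$$
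\alpha t_0+c^Tx+\gamma=\sum_ku_k(f)^TZ_ku_k(f)
$$

holds on the points generating $\mathcal A$, hence on $\mathcal A$. Thus (2) implies $\alpha t+c^Tx+\gamma\ge0$. These are all the linear inequalities valid for $\mathcal H$. They describe $\mathcal H$, which is closed because it is a compact convex set plus a ray. ∎

**Proof of Lemma 3.4.** (a) Write the kernel as $\sum_{k=1}^ru_kv_k$, with base values $u_k^0,v_k^0$. For $\epsilon>0$ it equals

$$
\sum_{k=1}^r(u_k-u_k^0+\epsilon)(v_k-v_k^0+\epsilon)+\varphi(f)+\psi(y),
$$

where $\varphi,\psi$ are continuous at the base point. For small $\epsilon$, the base value of $\varphi+\psi$ is positive. After a constant is moved from one to the other, both are locally positive. So are all the displayed factors.

(b) Replace $U$ by $U+KJ^TJ$ with $K$ large. This leaves $Z^TUZ$ unchanged and makes the base value of $U$ positive definite. A constant linear change of $Z$ preserves the form of its entries, so we may assume that this base value is $I$. Then

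$$
Z^TUZ=\sum_{i<j}(U_{ij}+\epsilon)(Z_i+Z_j)^2+\sum_i\Big(U_{ii}-\sum_{j\ne i}(U_{ij}+\epsilon)\Big)Z_i^2.
$$

Every square is factorable. For small $\epsilon>0$, every coefficient has positive base value. Apply (a) and (R1). ∎

**Optimality conditions on a spherical piece.** Pieces with at most one point are trivially factorable, and we disregard them. Given a spherical piece $M$, translate and scale so that its sphere is $S$. This preserves the class (1) and the axes.

On $S$, every other constraint is an affine inequality. After those that hold on all of $S$ are deleted, each has the form $\ell(y)=e^Ty-h\ge0$ with $\|e\|=1$ and $|h|<1$. At most one is active at a point of $M$, and its entire rim then lies in $M$.

Let $x$ be a local minimizer on $M$ of any function (1). The active gradients are independent, so the multiplier rule gives

$$
f(y)=f(x)+\nu\ell(y)+(y-x)^T(\alpha Q+\sigma I)(y-x),\qquad y\in S.\tag{5}
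$$

Here $\nu\ge0$, and $\nu=0$ unless $x$ lies on the rim of $\ell$. We use three consequences.

- **(O1)** If $\nu=0$, then $\alpha Q+\sigma I\succeq0$ on $x^\perp$. Indeed, the feasible tangent directions fill at least a half-space of $x^\perp$.
- **(O2)** If $x$ lies on a rim and minimizes $f$ there, then $\alpha Q+\sigma I\succeq0$ on $e^\perp$. Indeed, the multiples of $y-x$ with $y$ on the rim are dense in $e^\perp$. The sign of $\nu$ plays no role.
- **(O3)** If $\alpha=1$, $\nu=0$ and $f(\bar x)\ge f(x)$, then $Q_\sigma\succeq0$. For $\bar x\ne x$, put $y=\bar x$ in (5) to get $\lambda_1+\sigma\ge0$. For $\bar x=x$, apply (O1) to $\eta_1$.

**Proof of Lemma 3.5.** For each $f\in\mathcal N$, choose a minimizer $x$ on $M$.

Suppose that $M$ is spherical and $\lambda_1=\lambda_2$. By (O1) or (O2), the matrix in (5) is positive semidefinite on a hyperplane. That hyperplane contains an eigenvector of $\lambda_1$, so the matrix is positive semidefinite. Rules (R1), (R3) and (R4) apply.

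Suppose that $M=F\cap\Gamma$ is flat. If no sphere passes through $x$, the multiplier rule gives

$$
f(y)=f(x)+u^T(b-Ay)+\alpha(y-x)^TQ(y-x),\qquad y\in\Gamma,
$$

with $u\ge0$. This expression is factorable.

Now let a sphere pass through $x$. Since $\lambda_1<0$, we have $\dim\Gamma<n$. By Assumption 1, exactly one linear constraint is active at $x$, and $\operatorname{aff}\Gamma$ is its hyperplane. If the sphere is tangent to this hyperplane, then either $M=\{x\}$ or the spherical constraint is redundant on the hyperplane and the previous formula applies.

Otherwise, let $g\ge0$ be the spherical constraint in quadratic form. On the hyperplane,

$$
f(y)=f(x)+ug(y)+(y-x)^T(\alpha Q\pm uI)(y-x),\qquad u\ge0.
$$

The rim through $x$ lies in $M$. The argument for (O2) shows that the matrix is positive semidefinite on the direction space of $\Gamma$, so (R4) applies. Rule (R3) combines the cases. ∎

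**Proof of Lemma 3.6.**

*Step 1. The chords.* Linearize (4) in $(d,\mu,\kappa)$ at the base point. A null vector $(\hat d,\hat\mu,\hat\kappa)$ satisfies

$$
e^T\hat d=z^T\hat d=0,\qquad Q_{\sigma_0}\hat d+\hat\mu d_0+\hat\kappa z=0.
$$

Multiplication by $d_0^T$ gives $\hat\mu=0$. Multiplication by $\hat d^T$ then gives $\hat d=0$ by (3), and so $\hat\kappa=0$. The implicit function theorem proves (a). We shrink $V$ below as needed.

Put $\delta=\ell(x)$ and $a=x-\delta d$. From (4),

$$
\|a\|=1,\qquad\ell(a)=0,\qquad Q_\sigma d=-\kappa a+\kappa(a^Td)e,\qquad d^TQ_\sigma d=0.\tag{6}
$$

For $u\in\mathbb R^n$, put $E=u-a-\ell(u)d$. Then

$$
(u-x)^TQ_\sigma(u-x)=E^TQ_\mu E+\kappa\ell(u)\|u-x\|^2+\kappa(\delta-\ell(u))(\|u\|^2-1).\tag{7}
$$

This is a certificate of the type used in [13]. To verify it, let $B$ be the matrix in (4). We have $Bd=0$, $E\perp e$, and $E-(u-x)$ is parallel to $d$. Hence $(u-x)^TB(u-x)=E^TQ_\mu E$. Now use $Q_\sigma=B+\kappa\delta I-\kappa(xe^T+ex^T)$ and $2x^T(u-x)=\|u\|^2-1-\|u-x\|^2$.

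From here on, unprimed quantities are evaluated at $x$ and primed quantities at $y$. Write $\Delta\varphi=\varphi'-\varphi$, $D=\Delta a$ and $G=\Delta d$. The base point is $(x,y)=(z,z)$. Since $y=a'+\delta'd'$, identity (7) gives

$$
\Phi=D^TQ_\mu D+\delta'\big(2D^TQ_\mu G+\delta'G^TQ_\mu G+\kappa\|y-x\|^2\big).\tag{8}
$$

We have $e^TD=(a+a')^TD=0$. By (3) and Lemma 3.4(b), there is $\epsilon_0>0$ such that

$$
D^TQ_\mu D-\epsilon_0\|D\|^2\quad\text{is locally factorable.}\tag{9}
$$

*Step 2. A test for factorability.* Let $W=(x,d,\mu,\kappa)$. Call a finite sum $\Omega=\sum_kU_k\,\Delta\varphi_k\,\Delta\psi_k$ a *quadratic kernel* if the $U_k$ are regular and the $\varphi_k,\psi_k$ are polynomials in $W$. Let a dot denote the derivative at $z$ along the tangent vector $d_0$, and set

$$
[\Omega]=\sum_kU_k(z,z)\,\dot\varphi_k\dot\psi_k.
$$

The derivative of $a$ along $\xi\in z^\perp$ is $\xi-(e^T\xi)d_0$. In particular, $\dot a=0$. Also $\dot\delta=1$. We claim that

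$$
[\Omega]>0\ \Longrightarrow\ \Omega+K\|D\|^2\ \text{ is locally factorable for all large }K.\tag{10}
$$

For a polynomial $\varphi$, we can write $\Delta\varphi=g^T\Delta W$, where $g$ is polynomial in $(W,W')$ and has base value $\nabla\varphi$. Thus $\Omega+K\|D\|^2=\Delta W^TU\Delta W$ with $U$ regular and symmetric.

Applying the same expansion to (4) and to $\|x\|^2=1$ gives $J\Delta W=0$. The base value of $J$ is the Jacobian of these equations. By Step 1, its null space consists of the derivatives of $W$ along vectors $\xi\in z^\perp$. On that space, the base value of $U$ is the form

$$
\chi(\xi)+K\|\xi-(e^T\xi)d_0\|^2,
$$

where $\chi$ is a fixed quadratic form with $\chi(d_0)=[\Omega]>0$. The second term vanishes only on multiples of $d_0$, so the sum is positive definite for large $K$. Lemma 3.4(b) proves (10).

*Step 3. The case $\kappa_0>0$.* Here $\kappa>0$ on $V$, so (c) is vacuous. Put

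$$
\Omega=2D^TQ_\mu G+\delta'G^TQ_\mu G+\tfrac\kappa2\|y-x\|^2.
$$

Then $[\Omega]=\kappa_0\|d_0\|^2/2>0$, and (8) becomes

$$
\Phi=(D^TQ_\mu D-\epsilon_0\|D\|^2)+(\epsilon_0-K\delta')\|D\|^2+\delta'(\Omega+K\|D\|^2)+\tfrac12\kappa\delta'\|y-x\|^2.
$$

For $\delta'\ge0$, all four terms are locally factorable by (9), (10) and (R1). In particular they are nonnegative. If $\Phi(z,y)=0$, then $D=0$, and either $y=z$ or $\delta'=0$. In the latter case $y=a'=z$ as well. This proves (b).

*Step 4. The case $\kappa_0=0$: signs.* Now $Q_{\sigma_0}d_0=0$, so (3) implies $Q_{\sigma_0}\succeq0$. Hence $\sigma_0=-\lambda_1$, $d_0$ is parallel to $\eta_1$, and $Q_{\sigma_0}\succ0$ on $e^\perp$. Since $d_0\perp z$, we have $\bar z=z$ and $\Phi(z,y)>0$ for all $y\in S\setminus\{z\}$.

By (6), $d'^TQ_\sigma d=-\kappa a^TG$ and $d^TQ_{\sigma'}d'=\kappa'a'^TG$. Subtracting gives

$$
\Delta\sigma\;d^Td'=(\kappa a+\kappa'a')^TG.\tag{11}
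$$

Taking $y=z$ yields $\sigma=\sigma_0+\kappa\omega$, where $\omega=a^T(d-d_0)/(d^Td_0)$ is continuous and vanishes at $z$. Then (6) gives

$$
Q_{\sigma_0}(d-d_0)=-\kappa\big(a-(a^Td)e+\omega d\big).
$$

The matrix $Q_{\sigma_0}$ maps $e^\perp$ bijectively onto $d_0^\perp$, which contains $z$. Applying a fixed left inverse, we obtain $d=d_0+\kappa v$ with $v$ smooth. Its value $v_0=v(z)$ lies in $e^\perp$ and satisfies $Q_{\sigma_0}v_0=-z$. In particular, $z^Tv_0=-v_0^TQ_{\sigma_0}v_0<0$.

Consequently, for $x\in V_+$ with $\kappa\ge0$,

$$
\sigma_0-\sigma=-\kappa^2\frac{a^Tv}{d^Td_0}\ge0,\qquad x^Td_0=\tfrac12\delta\|d\|^2-\kappa x^Tv\ge0.\tag{12}
$$

Put $\pi=x-\delta d_0=a+\delta\kappa v$, so that $\ell(\pi)=0$. For $x\in V_+$ with $\kappa<0$,

$$
\|\pi\|^2-1=\delta\kappa\big(2a^Tv+\delta\kappa\|v\|^2\big)\ge0.\tag{13}
$$

Thus $\pi$, the only zero of $\ell$ on the line $x+\mathbb Rd_0$, does not lie strictly between $x$ and $\bar x$. This proves (c).

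Finally, $\dot d=\dot\kappa v_0$. Differentiating the last equation in (4) gives $2z^T\dot d=-\|d_0\|^2$. Therefore

$$
\dot\kappa>0,\qquad[G^TQ_\mu G]=\dot\kappa^2\,v_0^TQ_{\sigma_0}v_0>0.\tag{14}
$$

*Step 5. The case $\kappa_0=0$: factorization.* Let $\delta,\delta',\kappa\ge0$. By (R3), we may treat the two signs of $\kappa'$ separately.

Suppose that $\kappa'<0$. The function

$$
u\mapsto(u-x)^TQ_\sigma(u-x)+(\sigma_0-\sigma)(\|u\|^2-1)
$$

has quadratic part $Q_{\sigma_0}$. It is therefore affine along $d_0$, with slope $2(\sigma_0-\sigma)x^Td_0$. Evaluate it at $y=\pi'+\delta'd_0$ and use (7) at $\pi'$. We get

$$
\Phi=(\pi'-a)^TQ_\mu(\pi'-a)+(\sigma_0-\sigma+\kappa\delta)(\|\pi'\|^2-1)+2\delta'(\sigma_0-\sigma)x^Td_0.
$$

The first term is factorable by (R2) and (R4), because $Q_\mu\succ0$ on $e^\perp$ near $z$. The other two are factorable by (12), (13) and (R1).

Suppose that $\kappa'\ge0$. Use (6), together with $e^TD=0$ and $D^Ta'=-D^Ta=\|D\|^2/2$, to obtain

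$$
2D^TQ_\mu G=-(\kappa+\kappa')\|D\|^2-2\kappa\delta D^TG-2\Delta\sigma\,D^Td'.
$$

From (11), $d'=d+G$ and $\Delta\sigma=\kappa'\omega'-\kappa\omega$, we also have

$$
\Delta\sigma=\|d\|^{-2}\big(\kappa(a+\omega d)+\kappa'(a'-\omega'd)\big)^TG.
$$

Hence $2D^TQ_\mu G=\kappa\Theta_1+\kappa'\Theta_2$ for quadratic kernels $\Theta_1,\Theta_2$ in which every term contains an entry of $D$. In particular, $[\Theta_1]=[\Theta_2]=0$.

Inside the parentheses in (8), add $\epsilon$ times the identity

$$
(\kappa'-\kappa)(\Delta\delta)^2-(\delta'-\delta)\Delta\kappa\,\Delta\delta=0.
$$

This gives

$$
\Phi=D^TQ_\mu D+\delta'(\delta'\Omega_1+\delta\Omega_2+\kappa\Omega_3+\kappa'\Omega_4),
$$

where

$$
\begin{aligned}
\Omega_1&=G^TQ_\mu G-\epsilon\Delta\kappa\,\Delta\delta,&\Omega_2&=\epsilon\Delta\kappa\,\Delta\delta,\\
\Omega_3&=\|y-x\|^2+\Theta_1-\epsilon(\Delta\delta)^2,\quad&\Omega_4&=\Theta_2+\epsilon(\Delta\delta)^2.
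\end{aligned}
$$

By (14), all four numbers $[\Omega_i]$ are positive for small $\epsilon>0$. Replace each $\Omega_i$ by $\Omega_i+K\|D\|^2$, which is locally factorable by (10). Its weight is a product of nonnegative functions of $x$ and of $y$. After these terms and (9) are subtracted from $\Phi$, the remainder is

$$
\big(\epsilon_0-K\delta'(\delta'+\delta+\kappa+\kappa')\big)\|D\|^2.
$$

It is locally factorable by Lemma 3.4(a). This proves (b). ∎

**Proof of Lemma 3.7.** By homogeneity, it suffices to consider coefficient vectors of norm one in $\mathcal N$. This set and $M$ are compact. By (R3), it is enough to prove local factorability at every base point $(f_0,z)$ with $f_0\ne0$.

If $f_0(z)>0$, use Lemma 3.4(a). Otherwise $z$ minimizes $f_0$ on $M$, and (5) holds at $z$ with parameters $\alpha_0,\nu_0,\sigma_0$.

*Case 1: $\nu_0>0$.* Write $y\in S$ near $z$ as $(h+\ell)e+r(\ell)\theta$, where $\ell=\ell(y)$, $\theta$ is a unit vector in $e^\perp$, and $r(\ell)=\sqrt{1-(h+\ell)^2}$. The point $\hat y=he+r(0)\theta$ lies on the rim. We have $y-\hat y=\ell(y)u(y)$, where $u$ is continuous, $e^Tu=1$ and $z^Tu(z)=0$. Thus

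$$
f(y)=f(\hat y)+\ell(y)\,u(y)^T\big(\alpha Q(y+\hat y)+c\big).
$$

The factor multiplying $\ell(y)$ is regular with base value $\nu_0>0$, so Lemma 3.4(a) handles the last term. Expand $f(\hat y)$ about a minimizer of $f$ on the rim. It is factorable by (O2), (R2) and (R4).

*Case 2: $\nu_0=0$ and $\alpha_0Q+\sigma_0I\succ0$ on $z^\perp$.* Then $z$ is a strict local minimizer of $f_0$. Choose a minimizer $x(f)$ of $f$ on a small compact neighborhood of $z$ in $M$. As $f\to f_0$, we have $x(f)\to z$, and the multipliers in (5) converge because the active gradients are independent. The first two terms of (5) are factorable by (R1). Lemma 3.4(b) applies to the third, with $Z=y-x$ and $J=(y+x)^T$.

*The remaining possibilities.* By (O1), we may now assume that $\nu_0=0$ and that the form is positive semidefinite and singular on $z^\perp$. Then $\alpha_0>0$, since otherwise $\sigma_0=0$ and $f_0=0$. After dividing by $\alpha$, we assume $\alpha=\alpha_0=1$.

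Suppose that $z$ lies on no rim, and let $v\in z^\perp$ be a nonzero null vector. For $u$ near $v$, the point $z-2(z^Tu)u/\|u\|^2$ lies in $M$. Hence $u^TQ_{\sigma_0}u\ge0$ when $z^Tu\ne0$, and by continuity for all $u$ near $v$. A quadratic form with a local minimizer is positive semidefinite. Thus $\sigma_0=-\lambda_1$ and $v$ is parallel to $\eta_1$. This is the nondegeneracy of local nonglobal minimizers proved in [14].

Suppose next that $z$ lies on a rim and that there is a nonzero null vector $v\in z^\perp\cap e^\perp$. By (O1) and (O2), $Q_{\sigma_0}v$ is parallel to both $z$ and $e$, so it is zero. Since $Q_{\sigma_0}$ has at most one negative eigenvalue, $-\sigma_0\in\{\lambda_1,\lambda_2\}$.

By Assumption 2, some eigenvector $\eta$ of $\lambda_2$ has $e^T\eta=1$. The vector $u=\eta_1-(e^T\eta_1)\eta$ lies in $e^\perp$ and satisfies $u^TQ_{-\lambda_2}u=\lambda_1-\lambda_2<0$. So (O2) excludes $\sigma_0=-\lambda_2$. Again $\sigma_0=-\lambda_1$ and $v$ is parallel to $\eta_1$.

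Only the following two cases are left.

*Case 3: $\sigma_0=-\lambda_1$, $\eta_1\perp z$, and either $z$ lies on no rim or $\eta_1\perp e$.* Here $z$ is the only zero of $f_0$ on $S$. For $f$ near $f_0$, a minimizer $x$ on $M$ is near $z$, and $\bar x\in M$. If $x$ lies on the rim, (O2) gives $\lambda_1+\sigma\ge0$. Otherwise (O3) does. Thus (5) is factorable by (R1) and (R4).

*Case 4: $z$ lies on a rim and $Q_{\sigma_0}\succ0$ on $z^\perp\cap e^\perp$.* Normalize a null vector $d_0\in z^\perp$ by $e^Td_0=1$. Then $Q_{\sigma_0}d_0=-\kappa_0z$ for some $\kappa_0$. On the curve $y=z\cos\theta+(d_0/\|d_0\|)\sin\theta$,

$$
f_0(y)=\kappa_0\theta^3/\|d_0\|+O(\theta^4),\qquad\ell(y)=\theta/\|d_0\|+O(\theta^2).\tag{15}
$$

Therefore $\kappa_0\ge0$. Together with (O2), this gives (3), so Lemma 3.6 applies.

Choose a compact neighborhood $C$ of $z$ in $\{y\in S:\ell(y)\ge0\}$ with $C\subset M\cap V$. The only zero of $f_0=\Phi(z,\cdot)$ on $C$ is $z$. For $f\in\mathcal N$ near $f_0$, put

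$$
\beta=\min_Cf\ge0,\qquad\nu=\inf_{y\in C,\ \ell(y)>0}\frac{f(y)-\beta}{\ell(y)}\ge0.
$$

As $f\to f_0$, we have $\beta\to0$. Also $\limsup\nu\le f_0(y)/\ell(y)$ for every fixed $y\in C$ with $\ell(y)>0$, so $\nu\to0$ by (15).

For $\epsilon>0$, the function $f_\epsilon=f-\beta-(\nu+\epsilon)\ell$ is negative somewhere on $C$ and nonnegative on $C\cap\{\ell=0\}$. A minimizer $x_\epsilon$ on $C$ therefore has $\ell(x_\epsilon)>0$. It is arbitrarily close to $z$ when $f$ is close to $f_0$ and $\epsilon$ is small, and it is then a local minimizer on $S$. By (5),

$$
f_\epsilon(y)=f_\epsilon(x_\epsilon)+(y-x_\epsilon)^TQ_{\tau_\epsilon}(y-x_\epsilon),\qquad y\in S,
$$

where $\tau_\epsilon=-x_\epsilon^T\nabla f_\epsilon(x_\epsilon)/2$.

The chord endpoint $a(x_\epsilon)$ lies in $C$. Substituting it for $y$ and using $d^TQ_\sigma d=0$ gives $\tau_\epsilon\ge\sigma(x_\epsilon)$. If $\kappa(x_\epsilon)<0$, Lemma 3.6(c) shows that $\bar x_\epsilon\in C$, and (O3) gives $Q_{\tau_\epsilon}\succeq0$.

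Let $\epsilon\to0$ along a subsequence on which $x_\epsilon$ converges. We have $f_\epsilon(x_\epsilon)\to0$, because $f-\beta-\nu\ell\ge0$ on $C$. We obtain $x\in C$ and $\tau$, depending only on $f$, such that

$$
f(y)=\beta+\nu\ell(y)+(y-x)^TQ_\tau(y-x),\qquad y\in S.
$$

Moreover, either $Q_\tau\succeq0$, or $\kappa(x)\ge0$ and $\tau\ge\sigma(x)$. In the first alternative, the last term is factorable by (R4). In the second, it equals

$$
\Phi(x,y)+(\tau-\sigma(x))\|y-x\|^2,
$$

which is factorable for $y\in C$ by Lemma 3.6(b) and (R2). Rule (R3) combines the alternatives. ∎

**Proof of Theorem 2.1.** There are finitely many pieces. By Lemmas 3.5 and 3.7 and (R3), the slack kernel is factorable on $\mathcal N\times F_0$. Lemma 3.3 then gives a SOC representation of $\mathcal H$ that does not involve $q$. A linear function has the same minimum on a set as on its convex hull, and its minimizers on the hull are the convex combinations of its minimizers on the set. This proves the remaining claims. ∎
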